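\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ub}{\mathbf{u}}
\DeclareMathOperator{\ReLU}{ReLU}

\title{Scaling Laws for Multi-Operator Learning: A Short and Self-Contained Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Weihs, Sun, Zhang and Schaeffer proved that a Lipschitz family of operators can be approximated by a separable ReLU architecture whose coefficients are samples of the family and whose subnetworks have explicit size. We give an elementary proof of this theorem. Each of the three inputs is treated once, by a sampling rule given by a closed formula, and one identity combines the three rules. The argument uses no approximate multiplication, no nested choice of tolerances and no earlier approximation theorem. It retains the sampled coefficients, the arbitrary sensors, the dependence of the constants and the bounded width. In fact, three hidden neurons suffice for each subnetwork that receives a function as input.
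\end{abstract}

\section{Introduction}

Operator learning replaces the finite-dimensional inputs and outputs of regression by functions \cite{CC,DeepONet}. When the operator itself varies with a coefficient $\alpha$, as the solution operator of a parametric PDE does, the target becomes a map
\[
G: W\to\{G[\alpha]:U\to V\}_{\alpha\in W}
\]
with three inputs: the parameter $\alpha$, the function $u$ and the evaluation point $x$. The main quantitative result of Weihs, Sun, Zhang and Schaeffer \cite[Theorem 3.16]{WSZS} approximates every Lipschitz map of this kind by
\begin{equation}\label{eq:net}
\mathrm{NN}[\alpha][u](x)=\sum_{p=1}^{P^{n_W}}\sum_{k=1}^{H^{n_U}}\sum_{\ell=1}^{N^{d_V}}G[\alpha_p][u_k](v_\ell)\,l_p(\bm\alpha)\,b_k(\ub)\,\tau_\ell(x).
\end{equation}
Here $\bm\alpha\in\R^{n_W}$ and $\ub\in\R^{n_U}$ list the values of $\alpha$ and $u$ at sensor points, and $l_p,b_k,\tau_\ell$ are ReLU networks of bounded width. Carrying out the sum over $\ell$ gives their MNO architecture.

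The original proof passes through separate theorems for functions, functionals and single operators. The first of these is taken from \cite{LZLS} and emulates localized bumps by deep networks. At each later stage, the tolerance is divided by the number of terms already produced. This raises two questions:
\begin{enumerate}[label=\textbf{Q.\arabic*}]
\item Can the subnetworks be written down directly, with the required width?
\item Can the three inputs be treated independently of one another?
\end{enumerate}
We answer both in the affirmative.

\subsection{Key Contributions}

Our contributions are listed below, and Table~\ref{tab} compares the resulting networks with those of \cite{WSZS}.
\begin{enumerate}
\item We give a \textbf{self-contained proof} of \cite[Theorem 3.16]{WSZS}. It consists of two explicit partitions of unity, a step-function reconstruction and the identity \eqref{eq:telescope}.
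\item We obtain \textbf{branch networks with three hidden neurons}. Each $l_p$ and $b_k$ is a multiple of the hat function of a single linear form.
\item We choose \textbf{all resolutions independently}. The same proof therefore yields the improved parameter rate of \cite{WS}.
\end{enumerate}
We also record a short derivation of the two qualitative theorems of \cite{WSZS}.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\toprule
& \cite[Theorem 3.16]{WSZS} & Theorem~\ref{thm:main}\\
\midrule
Layers of $l_p$ & $\cO(n_W^2\log(n_W/\eps))$ & $2$\\
Width of $l_p$ and $b_k$ & $\cO(1)$ & $3$\\
Nonzero parameters of $l_p$ & $\cO(n_W^2\log(n_W/\eps))$ & at most $n_W$\\
Size of the weights of $l_p$ & $\cO(n_W^{n_W/2+1}\eps^{-n_W-1})$ & $\cO(n_W^2\eps^{-2})$\\
Required $N$, $H$ and $n_U$ & at least exponential in $n_W$ & independent of $n_W$\\
\bottomrule
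\end{tabular}
\caption{Network sizes for accuracy $\eps$ in the two constructions.}\label{tab}
\end{table}

\subsection{Related works}

\paragraph{Multi-Operator Learning}
The theorem of \cite{WSZS} extends the DeepONet estimates of \cite{LZLS} and underlies the generalization bounds of \cite{WSgen}. The closest later work is by Weihs and Schaeffer \cite{WS}. They reorganize the construction and refine its error analysis, which removes one exponential from the parameter count. The rate in Remark~\ref{rem:rate} is theirs. For multi-input operators, \cite{YZZLL} uses the bump networks of \cite{LZLS} together with a bound on their sum. We also control sums of basis functions, by the usual telescoping estimate for tensor products, but we use different basis functions.

\paragraph{Piecewise Linear Interpolation}
Emulating products of hat functions by deep networks goes back to Yarotsky \cite{Y17}. In \cite{Y18} he used instead the spike function of the standard triangulation, which is exactly a ReLU network. It is applied to functionals in \cite{SFCZ}, and the formula in Lemma~\ref{lem:spike} appears in \cite{PHB}. That lemma is therefore known. We prove it by the threshold rounding familiar from the Lov\'asz extension \cite{Lovasz}.

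\paragraph{Trigonometric Approximation}
Passing through trigonometric polynomials to build shallow networks is a method of Mhaskar and Micchelli \cite{MM}, and shallow networks for functionals are studied in \cite{MH}. Sampling against the Fej\'er kernel is Jackson's classical interpolation process \cite[Chapter X]{Zygmund}. Lemma~\ref{lem:ridge} combines these ideas in a form that keeps samples as coefficients and reproduces constants exactly. We then show that a fraction of the sensors is enough, which makes the number of terms fit into \eqref{eq:net}.

\medskip
Section~\ref{sec:back} recalls the network class and the parameters used in \cite{WSZS}. Section~\ref{sec:main} contains our statements, Section~\ref{sec:proofs} their proofs, and Section~\ref{sec:conc} some closing comments.

\section{Background}\label{sec:back}

\subsection{Feedforward networks}

\begin{definition}[ReLU Network Class]
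The class $\cF(d,L,p,K,\kappa)$ consists of the functions $q:\R^d\to[-1,1]$ obtained by composing at most $L$ affine maps with a coordinatewise $\ReLU$ between consecutive maps. Each hidden layer has at most $p$ neurons. At most $K$ weights and biases are nonzero, and all are bounded by $\kappa$ in absolute value.
\end{definition}

This corresponds to $\cF_{\rm NN}(d,1,L,p,K,\kappa,1)$ in \cite{WSZS}. There are no skip connections.

\subsection{Scaling laws for multiple operator learning}\label{sec:source}

We record the parameters of \cite[Theorem 3.16]{WSZS}, whose hypotheses are those of Section~\ref{sec:setting}. We write $n_W,n_U$ for its $n_{c_W},n_{c_U}$. The theorem involves constants $C,C',C'',C_\delta,C_\zeta$, and we abbreviate
\[
A=2^{d_V+1}(C\sqrt{d_V})^{d_V},\qquad E=2^{n_W+1}(C''\sqrt{n_W})^{n_W}\eps^{-n_W-1}.
\]
The sensors are the centers of arbitrary covers of the domains of $\alpha$ and $u$ by balls of radii $\zeta$ and $\delta$, where
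\begin{equation}\label{eq:source}
\begin{gathered}
\zeta=C_\zeta\eps,\qquad
\delta=\frac{C_\delta\,\eps^{(1+d_V)(1+n_W)}}{2^{n_W+1}A\,(C''\sqrt{n_W})^{n_W}},\\
P=2C''\sqrt{n_W}\,\eps^{-1},\qquad H=C'\sqrt{n_U}\,AE^{d_V+1},\qquad N=2C\sqrt{d_V}\,E.
\end{gathered}
\end{equation}
The conclusion is that \eqref{eq:net} attains uniform error $\eps$ with subnetworks of width $\cO(1)$ and of the following sizes:
\begin{equation}\label{eq:sizes}
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|l|l}
& L\text{ and }K & \kappa\\ \hline
l_p & \cO\big(n_W^2\log(n_W/\eps)\big) & \cO\big(n_W^{n_W/2+1}\eps^{-n_W-1}\big)\\
b_k & \cO\big(n_U^2\log(n_UAE^{d_V+1})\big) & \cO\big(n_U^{n_U/2+1}\eps^{-(d_V+1)(n_U+1)(n_W+1)}A^{(d_V+2)(n_U+1)}\big)\\
\tau_\ell & \cO\big(d_V^2\log(d_VE)\big) & \cO\big(d_V^{d_V/2+1}E^{d_V+1}\big)
\end{array}
\end{equation}
The numbers $P,H,N$ are rounded up to integers, and $\cO$ refers to $\eps\to0$. We take $\eps\le1$ throughout. For large $\eps$ the formulas can give negative depths, and a network with error at most $1$ meets every larger tolerance.

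\section{Main results}\label{sec:main}

\subsection{Notation, Assumptions and Setting}\label{sec:setting}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the supremum norm. Points of a set $\Omega$ form a \emph{$\rho$-cover} if the Euclidean balls of radius $\rho$ around them cover $\Omega$. The \emph{$N$-grid} in $[-\gamma,\gamma]^d$ means any subset of this cube of the form $v_0+\frac{2\gamma}{N}\{0,\dots,N-1\}^d$. The assumptions are those of \cite{WSZS}.

\begin{enumerate}[label=\textbf{S.\arabic*}]
\item For $X\in\{W,U,V\}$, the elements of $X$ are $L_X$-Lipschitz functions on $\Omega_X=[-\gamma_X,\gamma_X]^{d_X}$ bounded by $\beta_X$. We write $B_X$ for the set of all measurable functions on $\Omega_X$ bounded by $\beta_X$.\label{S}
\end{enumerate}
\begin{enumerate}[label=\textbf{O.\arabic*}]
\item For $\alpha\in B_W$ and $u\in B_U$ we have $G[\alpha][u]\in V$. For some $r_G,r_\cG\ge1$, on these same sets,\label{O}
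\begin{align*}
\|G[\alpha_1][u]-G[\alpha_2][u]\|_\infty&\le L_G\|\alpha_1-\alpha_2\|_{\mathrm L^{r_G}(\Omega_W)},\\
\|G[\alpha][u_1]-G[\alpha][u_2]\|_\infty&\le L_\cG\|u_1-u_2\|_{\mathrm L^{r_\cG}(\Omega_U)}.
\end{align*}
\end{enumerate}
With respect to supremum norms, $G$ is then Lipschitz in $\alpha$ and in $u$ with constants
\[
\Lambda_W=L_G(2\gamma_W)^{d_W/r_G},\qquad \Lambda_U=L_\cG(2\gamma_U)^{d_U/r_\cG}.
\]
We fix
\begin{equation}\label{eq:const}
\begin{gathered}
C=1+32\gamma_VL_V,\qquad C'=2+112\Lambda_U\beta_U,\qquad C''=2+112\Lambda_W\beta_W,\\
C_\delta=\min\Big\{\frac{\gamma_U}{14},\frac1{896\Lambda_UL_U\sqrt{d_U}}\Big\},\qquad
C_\zeta=\min\Big\{\frac{\gamma_W}{14},\frac1{896\Lambda_WL_W\sqrt{d_W}}\Big\}.
\end{gathered}
\end{equation}
Each constant depends only on the quantities allowed for it in \cite{WSZS}. In particular, none depends on $\beta_V$ or $d_V$.

\subsection{Main results}

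\subsubsection{Scaling Laws}

\begin{theorem}[Multiple Operator Scaling Laws]\label{thm:main}
Assume \ref{S} and \ref{O}. For $0<\eps\le1$,
\begin{itemize}
\item let $\{y_i\}_{i=1}^{n_W}$ be a $\zeta$-cover of $\Omega_W$ with $\zeta\le C_\zeta\eps$, and put $\bm\alpha=(\alpha(y_i))_i$;
\item let $\{c_i\}_{i=1}^{n_U}$ be a $\delta$-cover of $\Omega_U$ with $\delta\le C_\delta\eps$, and put $\ub=(u(c_i))_i$;
\item let $P\ge C''\sqrt{n_W}/\eps$, $H\ge C'\sqrt{n_U}/\eps$ and $N\ge C\sqrt{d_V}/\eps$ be integers;
\item let $\{v_\ell\}$ be an $N$-grid in $\Omega_V$.
\end{itemize}
Then there are functions $\alpha_p\in B_W$, $u_k\in B_U$ and networks
\begin{gather*}
l_p\in\cF\big(n_W,2,3,n_W,\cO(n_W^2\eps^{-2})\big),\qquad
b_k\in\cF\big(n_U,2,3,n_U,\cO(n_U^2\eps^{-2})\big),\\
\tau_\ell\in\cF\big(d_V,d_V+3,2d_V+4,\cO(d_V^2),\cO(N)\big)
\end{gather*}
for which the network \eqref{eq:net} satisfies
\begin{equation}\label{eq:goal}
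\sup_{\alpha\in W}\sup_{u\in U}\sup_{x\in\Omega_V}\big|G[\alpha][u](x)-\mathrm{NN}[\alpha][u](x)\big|\le\eps.
\end{equation}
If $N\ge2^{1/\eps}$ and $\eps$ is small in terms of $d_V,\gamma_V,L_V$, one may instead take
\[
\tau_\ell\in\cF\big(d_V,2,3,3d_V+6,\cO(d_V^3\eps^{-2})\big).
\]
The hidden constants depend only on $(\beta_W,\Lambda_W)$ for $l_p$, on $(\beta_U,\Lambda_U)$ for $b_k$, and on $(\gamma_V,L_V)$ for $\tau_\ell$.
\end{theorem}

The first choice of $\tau_\ell$ already has width independent of $\eps$. The second is included because \cite{WSZS} does not list $d_V$ among the quantities on which the constant in the width may depend.

\begin{corollary}[{\cite[Theorem 3.16]{WSZS}}]\label{cor:source}
Assume \ref{S} and \ref{O}. With the constants \eqref{eq:const} and the parameters \eqref{eq:source}, the estimate \eqref{eq:goal} holds for subnetworks of the sizes \eqref{eq:sizes}. All widths are at most $2d_V+4$, and they are at most $3$ once $\eps$ is small.
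\end{corollary}

\begin{remark}[Total number of parameters]\label{rem:rate}
In Theorem~\ref{thm:main}, take covers with $n_W=\cO(\eps^{-d_W})$ and $n_U=\cO(\eps^{-d_U})$, and the smallest admissible $P,H,N$. Put $d_*=\max\{d_W,d_U\}$. The number $N_\#$ of nonzero parameters, including the coefficients in \eqref{eq:net}, satisfies $\log N_\#=\cO(\eps^{-d_*}\log\eps^{-1})$. A budget of $N_\#$ parameters thus gives the accuracy
\[
\cO\Big(\big(\log N_\#/\log\log N_\#\big)^{-1/d_*}\Big).
\]
This is the rate of \cite{WS}, and it implies the doubly logarithmic rate of \cite{WSZS}.
\end{remark}

\subsubsection{Universal Approximation}

The next statement is independent of Theorem~\ref{thm:main} and does not assume \ref{S} or \ref{O}. Recall that $\sigma$ is \emph{Tauber--Wiener} if linear combinations of the functions $\sigma(\lambda t+\theta)$ approximate every continuous function uniformly on every compact interval.

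\begin{proposition}[Universal Approximation]\label{prop:uap}
Let $\Omega_W,\Omega_U$ be compact metric spaces with dense sequences $(y_i)$ and $(c_i)$. Let $W\subset\mathrm C(\Omega_W)$, $U\subset\mathrm C(\Omega_U)$ and $\Omega_V\subset\R^d$ be compact, and let $\sigma$ be Tauber--Wiener. Every continuous function on $Z=W\times U\times\Omega_V$ is a uniform limit of linear combinations of products
\[
\sigma\Big(\sum_{i\le n}a_i\alpha(y_i)+\theta_1\Big)\,\sigma\Big(\sum_{i\le n}b_iu(c_i)+\theta_2\Big)\,\sigma(\omega\cdot x+\theta_3),\qquad n\ge1.
\]
If $\sigma$ is Borel and $\mu$ is a finite Borel measure on $Z$, every element of $\mathrm L^2(\mu)$ is an $\mathrm L^2$ limit of such combinations.
\end{proposition}

These combinations are both MONet and MNO networks. The proposition therefore gives the $\mathrm L^\infty$ and $\mathrm L^2$ universal approximation theorems of \cite{WSZS}. In the latter, the additional ReLU layer can be the identity $\ReLU(t)-\ReLU(-t)$.

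\section{Proofs}\label{sec:proofs}

We first build two partitions of unity on cubes. The second one gives a sampling rule for functionals. Theorem~\ref{thm:main} then follows by applying one rule in each variable.

\subsection{Partitions of unity}

The first partition is obtained by rounding all coordinates with a common threshold.

\begin{lemma}[Spike functions]\label{lem:spike}
Let $\{v_\ell\}$ be an $N$-grid in $\Omega=[-\gamma,\gamma]^d$. There are nonnegative networks $\tau_\ell\in\cF(d,d+3,2d+4,\cO(d^2),(2+\gamma^{-1})N)$ such that, for $x\in\Omega$,
\[
\sum_\ell\tau_\ell(x)=1,\qquad\text{and}\qquad \tau_\ell(x)=0\ \text{ if }\ \|x-v_\ell\|_\infty>4\gamma/N.
\]
\end{lemma}

\begin{proof}
Put $\eta=2\gamma/N$ and index the grid as $v_\ell=v_0+\eta\ell$ with $\ell\in\{0,\dots,N-1\}^d$. For $x\in\Omega$, the point $t=(x-v_0)/\eta$ lies in $[-1,N]^d$. Clip it to $[0,N-1]^d$ by setting $z_i=\ReLU(t_i)-\ReLU(t_i-N+1)$, so that $\|z-t\|_\infty\le1$.

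Let $\tau_\ell(x)$ be the length of the set of $s\in[0,1)$ such that $\lfloor z_i+s\rfloor=\ell_i$ for all $i$. These sets partition $[0,1)$, so the $\tau_\ell$ sum to one. If $\tau_\ell(x)>0$, then $\|z-\ell\|_\infty\le1$ and hence $\|x-v_\ell\|_\infty\le2\eta$.

With $r_i=\ell_i-z_i$, the set in question is $[0,1)\cap\bigcap_i[r_i,r_i+1)$. Therefore
\[
\tau_\ell(x)=\ReLU(1-R_d^+-R_d^-),\qquad R_i^\pm=\max\{0,\pm r_1,\dots,\pm r_i\}.
\]
One hidden layer computes $z$. Each of the next $d$ layers copies the nonnegative numbers $z_1,\dots,z_d,R^\pm_{i-1}$ and performs the update $R_i^\pm=R_{i-1}^\pm+\ReLU(\pm r_i-R_{i-1}^\pm)$. One more hidden layer gives $\tau_\ell$. Each layer has $\cO(d)$ nonzero parameters, all bounded by $\max\{2N,1/\eta\}$.
\end{proof}

The second partition has bounded width in every dimension. We expand the Fej\'er kernel into cosines of linear forms and interpolate each cosine by hat functions.

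\begin{lemma}[Three-neuron sampling rule]\label{lem:ridge}
For integers $m\ge1$ and $M\ge2$, there are $J\le M^{7m}$ points $s_j\in[-1,1]^m$, not necessarily distinct, and networks $q_j\in\cF(m,2,3,3m+6,mM)$ with the following property. For $F:[-1,1]^m\to\R$ and $z\in[-1,1]^m$,
\[
\Big|\sum_jF(s_j)q_j(z)\Big|\le2\|F\|_\infty,\qquad
\Big|F(z)-\sum_jF(s_j)q_j(z)\Big|\le7\operatorname{Lip}(F)\sqrt{m/M},
\]
where the Lipschitz constant is taken with respect to $\|\cdot\|_\infty$.
\end{lemma}

\begin{proof}
Let $\Theta=\frac{2\pi}M\Z\cap(-\pi,\pi]$, which has $M$ points, and let $h=M^{-2m}$. Below, $\theta$ ranges over $\Theta^m$ and $a,b$ range over $\{0,\dots,M-1\}^m$. Summing a geometric series gives
\begin{equation}\label{eq:orth}
\sum_\theta\cos\big(t-(a-b)\cdot\theta\big)=0\qquad\text{for }a\ne b\text{ and }t\in\R.
\end{equation}

\emph{Step 1: the kernel.} Put $\phi(t)=M^{-2}\big|\sum_{c=0}^{M-1}e^{\mathrm ict}\big|^2$ and
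\[
\Phi_\theta(z)=\prod_{i=1}^m\phi(z_i-\theta_i)=h\sum_{a,b}\cos\big((a-b)\cdot(z-\theta)\big)\ge0.
\]
By \eqref{eq:orth} with $m=1$, we have $\sum_{\vartheta\in\Theta}\phi(t-\vartheta)=1$, and so $\sum_\theta\Phi_\theta=1$. Moreover, $\phi(t)\sin^2(t/2)=M^{-2}\sin^2(Mt/2)\le M^{-2}$. For $|t|\le\pi+1$ we have $|t|\le5|\sin(t/2)|$, by concavity and $5\cos\frac12>\pi+1$. Thus $t^2\phi(t)\le25M^{-2}$ on that range. For $z\in[-1,1]^m$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:moment}
\Big(\sum_\theta\Phi_\theta(z)|z-\theta|\Big)^2\le\sum_{i=1}^m\sum_{\vartheta\in\Theta}\phi(z_i-\vartheta)(z_i-\vartheta)^2\le\frac{25m}M.
\end{equation}

\emph{Step 2: the networks.} Consider the hat function
\[
\psi(r)=\ReLU(r+h)-2\ReLU(r)+\ReLU(r-h)=\max\{h-|r|,0\}.
\]
Let $I=[-m(M-1),m(M-1)]$ and $T=h\Z\cap I$. The endpoints of $I$ lie in $T$, so $\sum_{t\in T}\psi(r-t)=h$ for $r\in I$. For $j=(\theta,a,b,t)$ with $t\in T$, define
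\begin{equation}\label{eq:q}
q_j(z)=\cos\big(t-(a-b)\cdot\theta\big)\,\psi\big((a-b)\cdot z-t\big).
\end{equation}
Let $s_j=s_\theta$ be the point of $[-1,1]^m$ nearest to $\theta$. Each $q_j$ lies in the stated class. The number of indices is $M^{3m}|T|\le2mM^{5m+1}\le M^{7m}$.

\emph{Step 3: the estimates.} Let $\Psi_\theta=\sum_{a,b,t}q_{(\theta,a,b,t)}$, so that $\sum_jF(s_j)q_j=\sum_\theta F(s_\theta)\Psi_\theta$. In the sum $\sum_\theta\Psi_\theta$, the terms with $a\neq b$ cancel by \eqref{eq:orth}. Each of the $M^{2m}$ pairs $(\theta,a)$ with $b=a$ contributes $\psi(0)=h$. Hence $\sum_\theta\Psi_\theta=1$.

Fix $z\in[-1,1]^m$. Since $(a-b)\cdot z\in I$ and the cosine is $1$-Lipschitz, the sum of \eqref{eq:q} over $t$ differs from $h\cos((a-b)\cdot(z-\theta))$ by at most $h^2$. Summing over the $M^{3m}$ triples $(\theta,a,b)$ gives
\[
\sum_\theta|\Psi_\theta(z)-\Phi_\theta(z)|\le M^{-m}\le 1/M.
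\]
In particular $\sum_\theta|\Psi_\theta(z)|\le2$, which is the first claim. For the second, use $\|z-s_\theta\|_\infty\le\min\{|z-\theta|,2\}$ and \eqref{eq:moment}:
\[
\Big|F(z)-\sum_jF(s_j)q_j(z)\Big|=\Big|\sum_\theta\big(F(z)-F(s_\theta)\big)\Psi_\theta(z)\Big|
\le\operatorname{Lip}(F)\Big(5\sqrt{\frac mM}+\frac2M\Big).\qedhere
\]
\end{proof}

\subsection{Functional approximation}

With $M=Q^2$, Lemma~\ref{lem:ridge} produces up to $Q^{14m}$ terms, whereas \eqref{eq:net} allows $Q^n$ terms for $n$ sensors. We therefore read at most one sensor in fourteen.

\begin{lemma}[Sampling rule for functionals]\label{lem:functional}
Let $X$ satisfy \ref{S} with parameters $d,\gamma,L,\beta$. Let $\{y_i\}_{i=1}^n$ be a $\rho$-cover of $\Omega_X$ with $\rho\le\gamma/14$, and let $Q\ge2$ be an integer. Then $n\ge\gamma/\rho$, and there are at most $Q^n$ functions $w_j\in B_X$ and networks $q_j\in\cF(n,2,3,n,(1+\beta^{-1})nQ^2)$ such that
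\[
Sf(w)=\sum_jf(w_j)\,q_j\big(w(y_1),\dots,w(y_n)\big)
\]
satisfies, for every $f:B_X\to\R$ and $w\in X$,
\[
|Sf(w)|\le2\sup_{B_X}|f|,\qquad
|f(w)-Sf(w)|\le\operatorname{Lip}(f)\Big(\frac{7\beta\sqrt n}Q+56L\sqrt d\,\rho\Big).
\]
Here the Lipschitz constant is taken with respect to $\|\cdot\|_\infty$.
\end{lemma}

\begin{proof}
Let $k=\lfloor\gamma/(14\rho)\rfloor$ and partition $\Omega_X$ into $m=k^d$ equal cubes. Their side length $2\gamma/k$ lies between $28\rho$ and $56\rho$. Comparing volumes gives $n\ge(\gamma/\rho)^d\ge14m$. The center of each cube is within $\rho$ of a sensor, so each cube contains a sensor. Relabel so that $y_i$ lies in the $i$-th cube for $i\le m$.

For $z\in[-1,1]^m$, let $w^z\in B_X$ be the step function equal to $\beta z_i$ on the $i$-th cube. Apply Lemma~\ref{lem:ridge} with $M=Q^2$ to $F(z)=f(w^z)$, whose Lipschitz constant is at most $\beta\operatorname{Lip}(f)$. Set $w_j=w^{s_j}$, and evaluate the networks at $z=(w(y_i)/\beta)_{i\le m}$. This gives at most $Q^{14m}\le Q^n$ networks in the stated class, since $3m+6\le n$. Both estimates follow from Lemma~\ref{lem:ridge} and $\|w-w^z\|_\infty\le56L\sqrt d\,\rho$.
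\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Write $g(\alpha,u,x)=G[\alpha][u](x)$. Let $S_W$ and $S_U$ be the rules of Lemma~\ref{lem:functional} for the two covers, with $Q=\lceil C''\sqrt{n_W}/\eps\rceil\le P$ and $Q=\lceil C'\sqrt{n_U}/\eps\rceil\le H$ respectively. Call their nodes and networks $\alpha_p,l_p$ and $u_k,b_k$. Add zero terms to reach $P^{n_W}$ and $H^{n_U}$ indices. Let $S_Vv=\sum_\ell v(v_\ell)\tau_\ell$, with $\tau_\ell$ from Lemma~\ref{lem:spike}. For $v\in V$, that lemma gives $\|v-S_Vv\|_\infty\le4\gamma_VL_V\sqrt{d_V}/N$.

All networks lie in the stated classes. Letting each rule act on its own variable, we have $\mathrm{NN}=S_WS_US_Vg$. By the choice \eqref{eq:const},
\begin{align*}
|g-S_Wg|&\le\eps/8\quad\text{on }W\times B_U\times\Omega_V,\\
|g-S_Ug|&\le\eps/8\quad\text{on }B_W\times U\times\Omega_V,\\
|g-S_Vg|&\le\eps/8\quad\text{on }B_W\times B_U\times\Omega_V.
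\end{align*}
Now
\begin{equation}\label{eq:telescope}
g-S_WS_US_Vg=(g-S_Wg)+S_W(g-S_Ug)+S_WS_U(g-S_Vg).
\end{equation}
Each of $S_W$ and $S_U$ increases a uniform bound by a factor of at most $2$. On $W\times U\times\Omega_V$, the right-hand side is therefore at most $(1+2+4)\eps/8$ in absolute value. This proves \eqref{eq:goal}.

For the second choice of $\tau_\ell$, note that the only property of $S_V$ we used is $\|v-S_Vv\|_\infty\le\eps/8$ for $v\in V$. Apply Lemma~\ref{lem:ridge}, rescaled to $\Omega_V$, with $m=d_V$ and $M=2+\lceil(112\gamma_VL_Vd_V/\eps)^2\rceil$. We obtain $J\le M^{7d_V}$ points $s_j\in\Omega_V$ and networks $q_j$ in the stated class with
\[
\Big\|v-\sum_jv(s_j)q_j\Big\|_\infty\le\eps/16\qquad\text{for all }v\in V.
\]
It remains to move the $s_j$ to distinct grid points. Since $J$ is polynomial in $1/\eps$ and $N\ge2^{1/\eps}$, we have $N\ge J$ for small $\eps$. Each $s_j$ then has at least $J$ grid points within distance $2\gamma_V\sqrt{d_V}J/N$: take $J$ consecutive points on a grid line, one of which is a grid point nearest to $s_j$. So we can choose distinct points $v_{\ell(j)}$ within this distance of $s_j$, one after another. Set $\tau_{\ell(j)}=q_j$ and all other $\tau_\ell=0$. As $|q_j|\le1$, the error grows by at most $2\gamma_VL_V\sqrt{d_V}J^2/N$, which is below $\eps/16$ for small $\eps$.
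\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:source}]
We have $A,C,C''\ge1$ and $E\ge4/\eps$, so the parameters \eqref{eq:source} satisfy the hypotheses of Theorem~\ref{thm:main}. By Lemma~\ref{lem:functional}, $n_W,n_U\ge14/\eps$. Hence $N\ge E\ge2^{n_W}\ge2^{1/\eps}$, and the second choice of $\tau_\ell$ is available for small $\eps$. The bounds on $L$ and $K$ in \eqref{eq:sizes} are immediate. Those on $\kappa$ follow from $n^2\eps^{-2}\le n^{n/2+1}\eps^{-n-1}$ for $n\ge2$, and from the fact that $N$ and $d_V^3\eps^{-2}$ are both $\cO(d_V^{d_V/2+1}E^{d_V+1})$.
\end{proof}

\begin{remark}[The role of the width]\label{rem:width}
Lemma~\ref{lem:ridge} is needed only to keep the width bounded. A network on $\R^n$ with fewer than $n$ neurons in its first layer is constant on a line through every point, so it cannot be a localized bump. This is why the functions \eqref{eq:q} are signed and not localized.

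If width $\cO(n)$ is acceptable for $n$ inputs, Lemma~\ref{lem:ridge} and the selection of sensors can be deleted. In Lemma~\ref{lem:functional}, take step functions on the Voronoi cells of all $n$ sensors and apply Lemma~\ref{lem:spike} to a $Q$-grid in $[-\beta,\beta]^n$. This gives a rule with $Q^n$ terms, norm one and error at most $\operatorname{Lip}(f)(4\beta/Q+L\rho)$. The whole proof is then Lemma~\ref{lem:spike}, used three times, and \eqref{eq:telescope}.
\end{remark}

\subsection{Proof of Proposition~\ref{prop:uap}}

We use the classical argument with exponentials; see \cite{Cotter,Pinkus}, and \cite{Ismailov} for infinite-dimensional inputs.

\begin{proof}
The products $\exp(\sum_{i\le n}a_i\alpha(y_i))\exp(\sum_{i\le n}b_iu(c_i))\exp(\omega\cdot x)$ span an algebra of continuous functions on the compact space $Z$. It contains the constants and separates points, so it is uniformly dense in $\mathrm C(Z)$ by the Stone--Weierstrass theorem. Each of the three exponents is bounded on $Z$. By the Tauber--Wiener property, each factor is thus a uniform limit of linear combinations of $\sigma(\lambda t+\theta)$, where $t$ is its exponent. Multiplying out proves the first claim. The second follows because continuous functions are dense in $\mathrm L^2(\mu)$ for a finite Borel measure on a compact metric space.
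\end{proof}

\section{Conclusion}\label{sec:conc}

The multiple operator scaling laws follow from one bounded sampling rule for each input and the identity \eqref{eq:telescope}. The rules are given by explicit formulas and do not interact, so no tolerance has to be passed from one input to the next. The construction also shows that the branch networks need no depth to attain these rates. We have not optimized the numerical constants, and our argument does not address the gap between the upper and lower bounds of \cite{WS}.

\begin{thebibliography}{99}

\bibitem{CC} T. Chen and H. Chen. Universal approximation to nonlinear operators by neural networks with arbitrary activation functions and its application to dynamical systems. \emph{IEEE Trans. Neural Networks}, 6(4):911--917, 1995.

\bibitem{Cotter} N. E. Cotter. The Stone--Weierstrass theorem and its application to neural networks. \emph{IEEE Trans. Neural Networks}, 1(4):290--295, 1990.

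\bibitem{Ismailov} V. Ismailov. Universal approximation theorem for neural networks with inputs from a topological vector space. arXiv:2409.12913, 2024.

\bibitem{LZLS} H. Liu, Z. Zhang, W. Liao, and H. Schaeffer. Neural scaling laws of deep ReLU and deep operator network: A theoretical study. arXiv:2410.00357, 2024.

\bibitem{Lovasz} L. Lov\'asz. Submodular functions and convexity. In \emph{Mathematical Programming: The State of the Art}, pages 235--257. Springer, 1983.

\bibitem{DeepONet} L. Lu, P. Jin, G. Pang, Z. Zhang, and G. E. Karniadakis. Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators. \emph{Nature Machine Intelligence}, 3(3):218--229, 2021.

\bibitem{MH} H. N. Mhaskar and N. Hahm. Neural networks for functional approximation and system identification. \emph{Neural Computation}, 9(1):143--159, 1997.

\bibitem{MM} H. N. Mhaskar and C. A. Micchelli. Degree of approximation by neural and translation networks with a single hidden layer. \emph{Adv. Appl. Math.}, 16:151--183, 1995.

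\bibitem{PHB} Y. Pan, C. Hutter, and H. B\"olcskei. Metric-entropy limits on the approximation of nonlinear dynamical systems. arXiv:2407.01250, 2024.

\bibitem{Pinkus} A. Pinkus. Approximation theory of the MLP model in neural networks. \emph{Acta Numerica}, 8:143--195, 1999.

\bibitem{SFCZ} L. Song, J. Fan, D.-R. Chen, and D.-X. Zhou. Approximation of nonlinear functionals using deep ReLU networks. arXiv:2304.04443, 2023.

\bibitem{WSgen} A. Weihs and H. Schaeffer. Generalization bounds and statistical guarantees for multi-task and multiple operator learning with MNO networks. arXiv:2604.01961, 2026.

\bibitem{WS} A. Weihs and H. Schaeffer. Multiple neural operators achieve near-optimal rates for multi-task learning. arXiv:2605.22724, 2026.

\bibitem{WSZS} A. Weihs, J. Sun, Z. Zhang, and H. Schaeffer. A deep learning framework for multi-operator learning: Architectures and approximation theory. arXiv:2510.25379, 2025.

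\bibitem{YZZLL} Y. Yang, Z. Zhang, W. Zhu, W. Liao, and H. Liu. Generalization guarantees for multi-input neural operator learning in Sobolev spaces. arXiv:2606.17419, 2026.

\bibitem{Y17} D. Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94:103--114, 2017.

\bibitem{Y18} D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. In \emph{Conference on Learning Theory}, 2018. arXiv:1802.03620.

\bibitem{Zygmund} A. Zygmund. \emph{Trigonometric Series}, volume II. Cambridge University Press, second edition, 1959.

\end{thebibliography}

\end{document}
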